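\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry,hyperref}
\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{cor}[teo]{Corollary}
\newtheorem{pro}[teo]{Problem}
\newtheorem{algo}[teo]{Algorithm}
\theoremstyle{remark}
\newtheorem{rem}[teo]{Remark}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\renewcommand{\H}{\mathcal H}
\newcommand{\G}{\mathcal G}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\ii}{\mathrm i}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\numberwithin{equation}{section}

\title[Over-reflected splitting with partial inverse]{Over-Reflected Forward-Backward Splitting with Partial Inverse: Larger and Exact Step-Size Ranges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We seek a zero of the sum of a maximally monotone operator, a monotone $\beta$-Lipschitzian operator, a $\zeta^{-1}$-cocoercive operator, and the normal cone to a closed vector subspace. Rold\'an solved this problem with one activation of each of the first three operators and two projections per iteration, for step-sizes $\gamma<2/(4\beta+\zeta)$. We give a method with the same number of activations, projections, and stored vectors. It converges weakly on every instance if and only if
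\[
\gamma\zeta<2\quad\text{and}\quad \gamma^2\beta^2<\frac{4(2-\gamma\zeta)}{3(8-3\gamma\zeta)}.
\]
This range is strictly larger for all $\beta>0$ and $\zeta\ge0$. Without the cocoercive operator, $1/(2\beta)$ becomes $1/(\sqrt3\beta)$. The gain is $61\%$ when $\zeta=4\beta$, and for $\zeta>16\beta/3$ the range exceeds that of forward-backward-half-forward splitting, which activates the Lipschitzian operator twice. The method is the optimal member of a family that contains both of Rold\'an's algorithms. For this family we find a necessary and sufficient condition for convergence on a somewhat wider class of problems. The condition also enlarges the step-size range of the shadow-Douglas--Rachford method with a cocoercive term to within $2\%$ of the best possible.

\bigskip\noindent\textbf{Keywords.} \emph{Monotone inclusions, partial inverse, forward-reflected-backward, shadow-Douglas--Rachford, sharp step-sizes.}

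\bigskip\noindent 2020 \emph{Mathematics Subject Classification.} 47H05, 47J25, 65K05, 90C25.
\end{abstract}

\maketitle

\section{Introduction}
The subject of this paper is the following inclusion in a real Hilbert space $\H\neq\{0\}$.

\begin{pro}\label{prob}
Fix $\beta>0$, $\zeta>0$, and $\rho\in\R$. Suppose that $A\colon\H\to2^\H$ is such that $A-\rho\,\id$ is maximally monotone, that $B\colon\H\to\H$ is monotone and $\beta$-Lipschitzian, that $C\colon\H\to\H$ satisfies
\begin{equation}\label{eq:C}
(\forall x,y\in\H)\quad\scal{x-y}{Cx-Cy}\ge\zeta^{-1}\|Cx-Cy\|^2-\rho\|x-y\|^2,
\end{equation}
and that $V$ is a closed vector subspace of $\H$. The task is to
\begin{equation}\label{eq:prob}
\text{find}\quad x\in\H\quad\text{such that}\quad0\in Ax+Bx+Cx+N_Vx.
\end{equation}
A solution is assumed to exist. We also allow $\zeta=0$, by which we mean that $C=0$ and $\rho=0$.
\end{pro}

The main case is $\rho=0$. Then $A$ is maximally monotone, $C$ is $\zeta^{-1}$-cocoercive, and we have the problem studied by Rold\'an \cite{R}. Other values of $\rho$ let one of $A$ and $C$ make up for a lack of monotonicity in the other. For example, if $C=\nabla f$, where $\ell_1\id\preceq\nabla^2f\preceq\ell_2\id$ and $\ell_1+\ell_2>0$, then \eqref{eq:C} holds with $\zeta=\ell_1+\ell_2$ and $\rho=-\ell_1\ell_2/\zeta$. Condition \eqref{eq:C} is a case of the semimonotonicity of \cite{EPLP}. All the methods reviewed below concern $\rho=0$.

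For $V=\H$, the \emph{forward-backward-half-forward} splitting (FBHF) of Brice\~no-Arias and Davis \cite{BD}, which extends Tseng's method \cite{Ts}, converges for step-sizes
\begin{equation}\label{eq:chi}
\gamma<\chi:=\frac{4}{\zeta+\sqrt{\zeta^2+16\beta^2}}.
\end{equation}
It activates $B$ twice per iteration. Its version for general $V$ \cite{BCRT}, built on Spingarn's partial inverse \cite{Sp}, also needs three projections onto $V$. One activation of $B$ suffices if the previous value is stored. The \emph{forward-half-reflected-backward} method (FHRB) of Malitsky and Tam \cite{MT},
\begin{equation}\label{eq:FHRB}
x_{n+1}=J_{\gamma A}\big(x_n-\gamma(B+C)x_n-\gamma(Bx_n-Bx_{n-1})\big),
\end{equation}
converges for $\gamma<2/(4\beta+\zeta)$. When $C=0$ it is called FRB, and Shehu \cite{Sh} has shown that its bound $1/(2\beta)$ cannot be raised. Moving the correction out of the resolvent gives
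\begin{equation}\label{eq:FSDR}
x_{n+1}=J_{\gamma A}\big(x_n-\gamma(B+C)x_n\big)-\gamma(Bx_n-Bx_{n-1}).
\end{equation}
For $C=0$ this is the \emph{shadow-Douglas--Rachford} method of Csetnek, Malitsky, and Tam \cite{CMT}, which converges for $\gamma<1/(3\beta)$. The version with $C$, called FSDR, was studied in \cite{FQT,YZT}, and its range was enlarged in \cite{R} to
\begin{equation}\label{eq:old}
\tfrac23-(2\beta+\zeta)\gamma-\beta^2\zeta\gamma^3>0.
\end{equation}
The two main results of \cite{R}, Theorems~3.2 and 3.7 there, carry \eqref{eq:FHRB} and \eqref{eq:FSDR} over to general $V$, with these ranges and two projections per iteration.

Relaxed and inertial forms of \eqref{eq:FHRB} appear in \cite{MT,MBG,RV}. When $C=0$ and $A$ is a subdifferential, other reflection coefficients are studied in \cite{OTL}, with step-sizes below $1/(2\beta)$. In the same setting, the golden ratio method of \cite{STV} admits resolvent parameters above $1/(2\beta)$, but their product with its averaging weight stays below $1/(2\beta)$.

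We obtain larger step-sizes by using the stored difference in three places: inside the resolvent, outside it, and in the argument of $C$. For $V=\H$ and without relaxation, the new method reads
\begin{equation}\label{eq:intro}
\left\lfloor\begin{aligned}
&d_n=\gamma(Bx_n-Bx_{n-1})\\
&x_{n+1}=J_{\gamma A}\Big(x_n-\gamma Bx_n-\gamma C\big(x_n-(\sigma+\tfrac12)d_n\big)-\sigma d_n\Big)+(\sigma-1)d_n,
\end{aligned}\right.
\end{equation}
where $\sigma=2-\frac34\gamma\zeta$. When $C=0$, it reflects twice as far as FRB and returns the excess after the backward step. Our results, all for general $V$, are as follows.
\begin{enumerate}
\item Theorem~\ref{teo:main} gives a necessary and sufficient condition for a five-parameter family of methods to converge on every instance of Problem~\ref{prob}. It contains both main theorems of \cite{R}.
\item Theorem~\ref{teo:opt} identifies the best member of the family for each relaxation parameter. Without relaxation this is \eqref{eq:intro}, with the range stated in the abstract. That range is exact already for $\rho=0$, and it always extends beyond $2/(4\beta+\zeta)$.
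\item Corollary~\ref{cor:old} shows that $2/(4\beta+\zeta)$ is exact for FHRB for every $\zeta$, so a change of method is needed to pass it. It also replaces \eqref{eq:old} by a bound that is optimal up to the factor $55/54$.
\end{enumerate}

Section~\ref{sec:pre} collects the tools, and Section~\ref{sec:main} proves these results. Section~\ref{sec:app} treats primal-dual inclusions and sums of several operators. Section~\ref{sec:comp} compares the bounds and shows that the larger steps improve the worst-case linear rate.

\section{Notations and Preliminaries}\label{sec:pre}
Our notation is that of \cite{BC}. In particular, $J_A=(\id+A)^{-1}$, $P_V$ is the orthogonal projection onto $V$, and $N_Vx$ equals $V^\perp$ if $x\in V$ and is empty otherwise. We use the following facts from \cite[Chapters~20, 21, and 25]{BC}. Inverses and Cartesian products of maximally monotone operators are maximally monotone. A continuous monotone operator on $\H$ is maximally monotone, and so is its sum with a maximally monotone operator. The graph of a maximally monotone operator is sequentially closed in the weak$\,\times\,$strong topology, and its resolvent is single-valued and everywhere defined. In Problem~\ref{prob} we have $\id+\gamma A=(1+\gamma\rho)\id+\gamma(A-\rho\,\id)$, so $J_{\gamma A}$ is single-valued and everywhere defined when $\gamma>0$ and $\gamma\rho>-1$.

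For $\rho=0$, inequality \eqref{eq:three} below is the usual estimate for a cocoercive term; see \cite{BD,MBG}.

\begin{lem}\label{lem:three}
In Problem~\ref{prob}, $\rho\ge-\zeta/4$, $C$ is Lipschitzian, and $A+C$ is maximally monotone. If $a'\in Ap$, $a\in Ax$, and $v\in\H$, then
\begin{equation}\label{eq:three}
\scal{p-x}{a'+Cv-a-Cx}+\frac\zeta4\|p-v\|^2\ge0.
\end{equation}
\end{lem}
\begin{proof}
The case $\zeta=0$ is clear. Let $\zeta>0$ and $\ell=\rho+\zeta/4$. Then \eqref{eq:C} is equivalent to
\begin{equation}\label{eq:disc}
\Big\|Cx-Cy-\frac\zeta2(x-y)\Big\|^2\le\zeta\ell\|x-y\|^2.
\end{equation}
Hence $\ell\ge0$ and $C$ is Lipschitzian. Since $C+\rho\,\id$ is monotone, $A+C=(A-\rho\,\id)+(C+\rho\,\id)$ is maximally monotone. Put $P=p-x$ and $W=v-x$. By \eqref{eq:disc}, the left side of \eqref{eq:three} is at least
\[
\rho\|P\|^2+\frac\zeta2\scal PW-\sqrt{\zeta\ell}\,\|P\|\|W\|+\frac\zeta4\|P-W\|^2=\Big(\sqrt\ell\,\|P\|-\frac{\sqrt\zeta}2\|W\|\Big)^2.\qedhere
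\]
\end{proof}

The next statement is an elementary case of the S-lemma \cite{PT}.

\begin{lem}\label{lem:S}
Let $b>0$ and suppose that $q(t)=q_0-2|q_1|t+q_2t^2$ is positive on $[0,b]$. Then there is $\kappa>0$ for which
\[
R=\begin{pmatrix}q_0-\kappa b^2&q_1\\q_1&q_2+\kappa\end{pmatrix}
\]
is positive definite.
\end{lem}
\begin{proof}
If $|q_1|<q_2b$, then $q(|q_1|/q_2)>0$ gives $q_0q_2>q_1^2$, and any small $\kappa>0$ will do. Otherwise take $\kappa=|q_1|/b-q_2+q(b)/(2b^2)>0$. The diagonal entries of $R$ are then $|q_1|b+q(b)/2$ and $|q_1|/b+q(b)/(2b^2)$. They are positive, and their product exceeds $q_1^2$.
\end{proof}

\section{Main Results}\label{sec:main}
We first characterize convergence for the whole family. We then optimize its coefficients, and finally return to the two algorithms of \cite{R}.

\subsection{A Family of Reflected Splittings with Partial Inverse}

\begin{algo}\label{algo:gen}
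In the setting of Problem~\ref{prob}, take $\gamma>0$ with $\gamma\rho>-1$, $\lambda>0$, and $(\sigma,\tau,\nu)\in\R^3$. Start from $x_{-1},x_0\in V$, $y_0\in V^\perp$, and $w_{-1}=P_VBx_{-1}$, and iterate
\begin{equation}\label{eq:algo}
(\forall n\in\N)\quad\left\lfloor\begin{aligned}
&w_n=P_VBx_n\\
&d_n=\gamma(w_n-w_{n-1})\\
&v_n=x_n-\nu d_n\\
&p_n=J_{\gamma A}\big(x_n+\gamma y_n-\gamma(w_n+Cv_n)-\sigma d_n\big)\\
&x_{n+1}=x_n+\lambda(P_Vp_n-x_n)-\tau d_n\\
&y_{n+1}=y_n-\lambda(p_n-P_Vp_n)/\gamma.
\end{aligned}\right.
\end{equation}
\end{algo}

An iteration uses each of $B$, $C$, and $J_{\gamma A}$ once, uses $P_V$ twice, and passes on the three vectors $x_{n+1}$, $y_{n+1}$, $w_n$. These are the same counts as in \cite{R}. We avoid a third projection by leaving $Cv_n$ unprojected, as in Davis--Yin splitting \cite{DY}. By induction, $x_n\in V$ and $y_n\in V^\perp$. The limits will lie in
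\[
S=\{(x,y)\in V\times V^\perp : y\in Ax+P_VBx+Cx\}.
\]
A point $x$ solves \eqref{eq:prob} exactly when $(x,y)\in S$ for some $y$. From now on we write
\begin{equation}\label{eq:q}
\begin{gathered}
b=\gamma\beta,\qquad c=\gamma\zeta/2,\qquad\eta=\tau+\lambda\nu,\\
q_0=2-\lambda-c,\qquad q_1=1+\tau-c\eta,\qquad q_2=(2+\lambda)\tau-c\eta^2,\\
q(t)=q_0-2|q_1|t+q_2t^2,\qquad Q(e,d)=q_0\|e\|^2+2q_1\scal ed+q_2\|d\|^2.
\end{gathered}
\end{equation}

Both directions of the main theorem rest on one algebraic identity. The variable $x_n+\gamma w_{n-1}$ in the energy $E_n$ below comes from \cite{CMT}. The second term of $E_n$ makes the energy indefinite when $\tau<1$.

\begin{prop}\label{prop:id}
Suppose that $\lambda\sigma+\tau=1$. Let $(x_n)_{n\ge0}$ and $(w_n)_{n\ge-1}$ in $V$, $(y_n)_{n\ge0}$ in $V^\perp$, and $(p_n)_{n\ge0}$ in $\H$ be any sequences that satisfy the last two lines of \eqref{eq:algo}, with $d_n$ and $v_n$ given by its second and third lines. Fix $x,w\in V$ and $y\in V^\perp$. Write $\tilde x_n=x_n-x$, $\tilde w_n=w_n-w$, $\tilde y_n=y_n-y$, and
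\begin{align*}
r_n&=x_n-\sigma d_n-p_n,\qquad e_{n+1}=x_{n+1}-x_n-\gamma(y_{n+1}-y_n),\\
E_n&=\|\tilde x_n+\gamma\tilde w_{n-1}-\gamma\tilde y_n\|^2-(1-\tau)\gamma^2\|\tilde w_{n-1}\|^2,\\
G_n&=2\scal{p_n-x}{r_n+\gamma\tilde y_n-\gamma\tilde w_n}+c\|p_n-v_n\|^2.
\end{align*}
Then, for every $n\in\N$,
\begin{equation}\label{eq:id}
E_n-E_{n+1}=\frac1\lambda Q(e_{n+1},d_n)+2\lambda\gamma\scal{\tilde x_n}{\tilde w_n}+\lambda G_n.
\end{equation}
\end{prop}
\begin{proof}
The last two lines of \eqref{eq:algo} give $e_{n+1}=\lambda(p_n-x_n)-\tau d_n$. Hence
\begin{equation}\label{eq:lin}
\lambda r_n=-(e_{n+1}+d_n)\quad\text{and}\quad\lambda(p_n-v_n)=e_{n+1}+\eta d_n.
\end{equation}
Put $z_n=\tilde x_n+\gamma\tilde w_{n-1}-\gamma\tilde y_n$. Then $z_{n+1}=z_n+e_{n+1}+d_n=z_n-\lambda r_n$. Since $p_n-x=\tilde x_n-\sigma d_n-r_n$, and $\tilde y_n$ is orthogonal to $\tilde x_n$ and $d_n$, we have
\begin{multline*}
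\scal{p_n-x}{r_n+\gamma\tilde y_n-\gamma\tilde w_n}\\
=\scal{z_n}{r_n}-\|r_n\|^2+(1-\sigma)\scal{d_n}{r_n}+\sigma\gamma\scal{d_n}{\tilde w_n}-\gamma\scal{\tilde x_n}{\tilde w_n}.
\end{multline*}
Multiply by $2\lambda$, and use $\lambda\sigma=1-\tau$ together with
\begin{align*}
2\lambda\scal{z_n}{r_n}&=\|z_n\|^2-\|z_{n+1}\|^2+\lambda^2\|r_n\|^2,\\
2\gamma\scal{d_n}{\tilde w_n}&=\gamma^2\|\tilde w_n\|^2-\gamma^2\|\tilde w_{n-1}\|^2+\|d_n\|^2.
\end{align*}
We obtain $E_n-E_{n+1}=\lambda D_n+2\lambda\gamma\scal{\tilde x_n}{\tilde w_n}+\lambda G_n$, where
\[
D_n=(2-\lambda)\|r_n\|^2-2(1-\sigma)\scal{d_n}{r_n}-\sigma\|d_n\|^2-c\|p_n-v_n\|^2.
\]
With $e=e_{n+1}$ and $d=d_n$, \eqref{eq:lin} yields
\[
\lambda^2D_n=(2-\lambda)\|e+d\|^2+2(\lambda-1+\tau)\scal d{e+d}-\lambda(1-\tau)\|d\|^2-c\|e+\eta d\|^2=Q(e,d).\qedhere
\]
\end{proof}

As in \cite{CMT,Sh}, our counterexamples are planar. Let $\H=V=\mathbb C$, with $\scal xy=\re(\bar xy)$. For $t\in[0,b]$ and $\xi=\exp(\ii\phi)$, $\phi\in\R$, set
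\begin{equation}\label{eq:planar}
\begin{gathered}
d=\ii t(1-\bar\xi),\qquad p=1+\frac{\xi-1+\tau d}\lambda,\qquad v=1-\nu d,\\
m=1-\sigma d-p-\ii t,\qquad G=2\re(\bar pm)+c|p-v|^2.
\end{gathered}
\end{equation}
We say that the algorithm \emph{fails at $\rho$} if some instance of Problem~\ref{prob} on this space, with constants $\beta,\zeta,\rho$, has an orbit $x_n=\xi^n$ with $|\xi|=1$ and $\xi\ne1$. Such an orbit does not converge.

\begin{prop}\label{prop:planar}
Let $t\in[0,b]$ and $\xi=\exp(\ii\phi)\neq1$.
\begin{enumerate}
\item\label{pl1} Suppose that $\gamma\rho>-1$, with $\rho=0$ if $\zeta=0$, and that $a,g\in\mathbb C$ satisfy $ap+gv=m$, $\re a\ge\gamma\rho$, and $|g-c|^2\le c^2+2c\gamma\rho$. Then the algorithm fails at $\rho$.
\item\label{pl2} If $\re(\bar pm)\ge0$, and in particular if $p=0$, then the algorithm fails at $\rho=0$.
\item\label{pl3} Suppose that $p\ne0$ and $G\ge0$, and set $\rho=\frac\zeta4(|v|^2/|p|^2-1)$. If $\gamma\rho>-1$, then the algorithm fails at $\rho$.
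\item\label{pl4} If $\lambda\sigma+\tau=1$, then $\lambda^2G=-|\xi-1|^2(q_0+2q_1t\sin\phi+q_2t^2)$.
\end{enumerate}
\end{prop}
\begin{proof}
Take $Bx=\ii tx/\gamma$, which is monotone and $\beta$-Lipschitzian, and start from $(x_{-1},x_0,y_0)=(\bar\xi,1,0)$.

\eqref{pl1} Let $Ax=ax/\gamma$ and $Cx=gx/\gamma$. By \eqref{eq:disc}, this is an instance of Problem~\ref{prob}, and $0$ is a solution. Suppose that $x_{n-1}=\xi^{n-1}$ and $x_n=\xi^n$. Then $d_n=d\xi^n$ and $v_n=v\xi^n$, and the argument of the resolvent is $(1-\ii t-gv-\sigma d)\xi^n=(1+a)p\xi^n$. So $p_n=p\xi^n$ and $x_{n+1}=\xi^{n+1}$.

\eqref{pl2} If $p\ne0$, apply \eqref{pl1} with $g=0$ and $a=m/p$. If $p=0$, take $A=N_{\{0\}}$ and $C=0$. Then $p_n=0=p\xi^n$, and again $x_n=\xi^n$.

\eqref{pl3} Put $g=c(1-\bar v/\bar p)$ and $a=(m-gv)/p$. Then $|g-c|^2=c^2+2c\gamma\rho$ and
\[
|p|^2\re a=\re(\bar pm)-c\re(\bar pv)+c|v|^2=\frac G2+\frac c2(|v|^2-|p|^2)\ge\gamma\rho|p|^2,
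\]
so \eqref{pl1} applies.

\eqref{pl4} Use Proposition~\ref{prop:id} with $x_n=\xi^n$, $\gamma w_n=\ii t\xi^n$, $y_n=0$, $p_n=p\xi^n$, and $x=w=y=0$. Here $E_n$ is constant, $\scal{x_n}{w_n}=0$, and $G_n=G$. Hence $\lambda^2G=-Q(\xi-1,d)$. It remains to substitute $d=\ii t\bar\xi(\xi-1)$.
\end{proof}

\begin{teo}\label{teo:main}
Fix $\beta>0$, $\zeta\ge0$, $\gamma>0$, $\lambda>0$, and $(\sigma,\tau,\nu)\in\R^3$. The following are equivalent.
\begin{enumerate}
\item\label{m1} With the notation \eqref{eq:q},
\begin{equation}\label{eq:cond}
\lambda\sigma+\tau=1\quad\text{and}\quad q(t)>0\ \text{ for every }t\in[0,\gamma\beta].
\end{equation}
\item\label{m2} For every instance of Problem~\ref{prob} with constants $\beta,\zeta$ and with $\gamma\rho>-1$, and for all starting points, the sequence $(x_n,y_n)_{n\in\N}$ of Algorithm~\ref{algo:gen} converges weakly to a point of $S$.
\end{enumerate}
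Under \eqref{eq:cond}, every instance satisfies $\gamma\rho>-1$.
\end{teo}
\begin{proof}
If $q_0=q(0)>0$, then $\gamma\zeta<4$. The last assertion therefore follows from Lemma~\ref{lem:three}. Steps 1--4 prove \eqref{m1}$\Rightarrow$\eqref{m2}, and Step 5 proves the converse. Let $T=P_VBP_V$, which is monotone and $\beta$-Lipschitzian, and note that $w_n=Tx_n$.

\emph{Step 1: descent.} Take $\kappa$ and $R$ from Lemma~\ref{lem:S}, and let $\varepsilon>0$ be the smallest eigenvalue of $R$. For all $e,d\in\H$,
\begin{equation}\label{eq:Qlow}
Q(e,d)\ge\kappa b^2\|e\|^2-\kappa\|d\|^2+\varepsilon(\|e\|^2+\|d\|^2).
\end{equation}
Fix $(x,y)\in S$, put $w=Tx$, and use the notation of Proposition~\ref{prop:id}, with $e_0=x_0-x_{-1}$. The definitions of $p_n$ and $S$ give
\begin{equation}\label{eq:an}
a_n:=r_n/\gamma+y_n-w_n-Cv_n\in Ap_n\quad\text{and}\quad a:=y-w-Cx\in Ax.
\end{equation}
Thus $r_n+\gamma\tilde y_n-\gamma\tilde w_n=\gamma(a_n+Cv_n-a-Cx)$, and $G_n\ge0$ by \eqref{eq:three}. Since $P_Ve_n=x_n-x_{n-1}$, we also have $\|d_n\|\le b\|e_n\|$. Set $k=\kappa b^2/\lambda$ and $\Phi_n=E_n+k\|e_n\|^2$. By \eqref{eq:id} and \eqref{eq:Qlow},
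\begin{equation}\label{eq:descent}
\Phi_n-\Phi_{n+1}\ge\frac\varepsilon\lambda\big(\|e_{n+1}\|^2+\|d_n\|^2\big)+2\lambda\gamma\scal{\tilde x_n}{\tilde w_n}.
\end{equation}
The last term is nonnegative because $T$ is monotone.

\emph{Step 2: coercivity.} Put $\theta=k/(1+k)\in\,]0,1[$ and
\[
\alpha=\min\{\theta,\ \theta(1+b^2)-(1-\tau)b^2\}.
\]
We claim that $\alpha>0$. The matrix
\[
R'=R+c\begin{pmatrix}1&\eta\\\eta&\eta^2\end{pmatrix}=\begin{pmatrix}2-\lambda-\kappa b^2&1+\tau\\1+\tau&(2+\lambda)\tau+\kappa\end{pmatrix}
\]
is positive definite. Hence $0<2-\kappa b^2<2$ and $R'_{11}+R'_{22}>2|R'_{12}|$. The claim follows from
\[
\frac{\lambda+\kappa b^2}{b^2}\big(\theta(1+b^2)-(1-\tau)b^2\big)=\kappa-\lambda+\tau(\lambda+\kappa b^2)=R'_{11}+R'_{22}-(2-\kappa b^2)R'_{12}>0.
\]

Let $X=x'-x''$ and $W=Tx'-Tx''$ with $x',x''\in V$, and let $Y\in V^\perp$. Monotonicity and orthogonality give $\|X+\gamma W-\gamma Y\|^2\ge\|X\|^2+\gamma^2\|W\|^2+\gamma^2\|Y\|^2$. The expression $\theta\|X\|^2+(\theta-1+\tau)\gamma^2\|W\|^2$ is affine in $\gamma^2\|W\|^2\in[0,b^2\|X\|^2]$, so it is at least $\alpha\|X\|^2$. Therefore
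\begin{equation}\label{eq:coer}
\theta\|X+\gamma W-\gamma Y\|^2-(1-\tau)\gamma^2\|W\|^2\ge\alpha\big(\|X\|^2+\gamma^2\|Y\|^2\big).
\end{equation}
Now write
\begin{equation}\label{eq:Phi}
\Phi_{n+1}=\|\tilde x_n+\gamma\tilde w_n-\gamma\tilde y_n+e_{n+1}\|^2+k\|e_{n+1}\|^2-(1-\tau)\gamma^2\|\tilde w_n\|^2.
\end{equation}
Since $\|u+e\|^2+k\|e\|^2\ge\theta\|u\|^2$ for all $u,e\in\H$, \eqref{eq:coer} yields
\begin{equation}\label{eq:low}
\Phi_{n+1}\ge\alpha\big(\|\tilde x_n\|^2+\gamma^2\|\tilde y_n\|^2\big).
\end{equation}
By \eqref{eq:descent} and \eqref{eq:low}, $(x_n,w_n,y_n)_{n\in\N}$ is bounded, $e_n\to0$, $d_n\to0$, and $(E_n)_{n\in\N}$ converges. By \eqref{eq:lin}, we also have $r_n\to0$, $p_n-v_n\to0$, and $p_n-x_n\to0$.

\emph{Step 3: cluster points.} We adapt the product space argument of \cite{CMT}. The operator
\[
\mathbf M\colon(p,w,y)\mapsto\big((A+C)p+w-y\big)\times\big(T^{-1}w-p\big)\times\big(N_{V^\perp}y+p\big)
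\]
on $\H^3$ is the sum of a maximally monotone operator and a bounded skew linear operator. Hence it is maximally monotone. By \eqref{eq:an}, and since $-x_n\in V=N_{V^\perp}y_n$,
\[
\big(r_n/\gamma+Cp_n-Cv_n,\ x_n-p_n,\ p_n-x_n\big)\in\mathbf M(p_n,w_n,y_n).
\]
The left side tends strongly to $0$, because $C$ is Lipschitzian. So every weak sequential cluster point $(x,w,y)$ of $(x_n,w_n,y_n)_{n\in\N}$ is a zero of $\mathbf M$. This means that $w=Tx$ and $(x,y)\in S$.

\emph{Step 4: uniqueness.} Let $(x,w,y)$ and $(x',w',y')$ be two such cluster points, with energies $E_n$ and $E_n'$. Put
\[
D=\|x-x'+\gamma(w-w')-\gamma(y-y')\|^2-(1-\tau)\gamma^2\|w-w'\|^2.
\]
The difference $E_n-E_n'$ converges by Step 2. It is a continuous affine function of $(x_n,w_{n-1},y_n)$, and $w_n-w_{n-1}\to0$. Its limit is therefore $-D$ along a subsequence tending weakly to the first point, and $D$ along one tending weakly to the second. Thus $D=0$. Since $\theta<1$, \eqref{eq:coer} gives $x=x'$ and $y=y'$. This proves \eqref{m2}.

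\emph{Step 5: necessity.} Suppose that \eqref{eq:cond} is false. As $\phi\to0$ in \eqref{eq:planar},
\begin{equation}\label{eq:exp}
d=-t\phi+O(\phi^2),\qquad p=1+\frac{\ii-\tau t}\lambda\phi+O(\phi^2),\qquad v=1+\nu t\phi+O(\phi^2).
\end{equation}
With $\vartheta=\lambda\sigma+\tau$, we get $m=-\ii t+(\vartheta t-\ii)\phi/\lambda+O(\phi^2)$, and so
\[
\re(\bar pm)=(\vartheta-1)t\phi/\lambda+O(\phi^2).
\]
If $\vartheta\ne1$, take $t=b$ and a small $\phi$ with the sign of $\vartheta-1$. The algorithm fails by Proposition~\ref{prop:planar}\eqref{pl2}.

Now let $\vartheta=1$, so that Proposition~\ref{prop:planar}\eqref{pl4} is available. If $q_0<0$, take $t=0$ and a small $\phi\ne0$. Then $G>0$ and $|v|/|p|$ is close to $1$, so Proposition~\ref{prop:planar}\eqref{pl3} applies. If $q_0\ge0$, choose $t\in[0,b]$ with $q(t)\le0$, and choose $\phi=\pm\pi/2$ with $q_1\sin\phi=-|q_1|$. Then $G\ge0$. If $p=0$, use Proposition~\ref{prop:planar}\eqref{pl2}. Otherwise use Proposition~\ref{prop:planar}\eqref{pl3}, where $\gamma\rho\ge-c/2>-1$ because $c\le2-\lambda$.
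\end{proof}

\begin{rem}
The choice $\sigma=1/\lambda$, $\tau=\nu=0$ is a relaxed FHRB; see \cite[Section~4]{MT} for the case $C=0$, $V=\H$. It gives $q(t)=2-\lambda-c-2t$, and hence the range $\gamma<(4-2\lambda)/(4\beta+\zeta)$. The restriction on $\gamma\beta$ comes from the linear term of $q$. The next algorithm removes this term.
\end{rem}

\subsection{Over-Reflected Forward-Backward Splitting with Partial Inverse}

\begin{algo}\label{algo:opt}
Take $\lambda\in\,]0,2[$ and run Algorithm~\ref{algo:gen} with
\begin{equation}\label{eq:coef}
\sigma=\frac{8-(2+\lambda)\gamma\zeta}{4\lambda},\qquad\tau=1-\lambda\sigma,\qquad\nu=\sigma+\frac12.
\end{equation}
\end{algo}

For $\lambda=1$ and $V=\H$ this is \eqref{eq:intro}. Set
\begin{equation}\label{eq:Omega}
\Omega=(2+\lambda)\Big(1-\frac{(2+\lambda)c}4\Big)=\frac{2+\lambda}4\big(\lambda^2+(2+\lambda)q_0\big).
\end{equation}
The step-size condition will be that $q_0>0$ and $b^2<q_0/\Omega$, that is,
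\begin{equation}\label{eq:range}
\gamma\zeta<4-2\lambda\quad\text{and}\quad\gamma^2\beta^2<\frac{4(4-2\lambda-\gamma\zeta)}{(2+\lambda)\big(8-(2+\lambda)\gamma\zeta\big)}.
\end{equation}
By \eqref{eq:Omega}, $q_0/\Omega$ is an increasing function of $q_0\ge0$ that vanishes at $0$. Moreover, $q_0$ is nonincreasing in $\gamma$. So the positive solutions of \eqref{eq:range} form an interval $]0,\gamma_\lambda[$, and $b^2=q_0/\Omega$ at $\gamma=\gamma_\lambda$.

\begin{teo}\label{teo:opt}
Let $\beta>0$, $\zeta\ge0$, and $\lambda\in\,]0,2[$.
\begin{enumerate}
\item\label{o1} If $0<\gamma<\gamma_\lambda$, then on every instance of Problem~\ref{prob} the sequence $(x_n,y_n)_{n\in\N}$ of Algorithm~\ref{algo:opt} converges weakly to some $(\bar x,\bar y)\in S$. In particular, $\bar x$ solves \eqref{eq:prob}.
\item\label{o2} If $\gamma\ge\gamma_\lambda$, then Algorithm~\ref{algo:opt} fails at $\rho=0$.
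\item\label{o3} If $\gamma\ge\gamma_\lambda$, then no choice of $(\sigma,\tau,\nu)$ makes Algorithm~\ref{algo:gen} converge on every instance of Problem~\ref{prob}.
\item\label{o4} We have $\gamma_\lambda>(4-2\lambda)/(4\beta+\zeta)$, and in particular $\gamma_1>2/(4\beta+\zeta)$. Moreover, $\gamma_1$ exceeds the bound $\chi$ in \eqref{eq:chi} if and only if $\zeta>16\beta/3$.
\end{enumerate}
\end{teo}
\begin{proof}
For arbitrary coefficients, substituting $\tau=q_1-1+c\eta$ into $q_2$ gives
\begin{equation}\label{eq:q2}
q_2=(2+\lambda)q_1-\Omega-c\,(\eta-1-\lambda/2)^2.
\end{equation}
Under \eqref{eq:coef} we have $\eta=1+\lambda/2$ and $\tau=c\eta-1$. In that case $q_1=0$ and $q(t)=q_0-\Omega t^2$.

\eqref{o1} Condition \eqref{eq:range} implies \eqref{eq:cond}, so Theorem~\ref{teo:main} applies.

\eqref{o2} There is $t\in\,]0,b]$ with $q_0-\Omega t^2\le0$: take $t$ small if $q_0<0$, and $t=b$ otherwise. Since $q_1=0$, Proposition~\ref{prop:planar}\eqref{pl4} gives $G\ge0$ for every $\phi\in\,]0,2\pi[$. The function $F(\phi)=|p|^2-|v|^2$ is continuous and $2\pi$-periodic. By \eqref{eq:exp}, $F(\phi)=-2\eta t\phi/\lambda+O(\phi^2)$. Thus $F$ is negative just after $0$ and positive just before $2\pi$, so it vanishes at some $\phi\in\,]0,2\pi[$. At this $\phi$, apply Proposition~\ref{prop:planar}\eqref{pl2} if $p=0$, and Proposition~\ref{prop:planar}\eqref{pl3} otherwise. In both cases $\rho=0$.

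\eqref{o3} Suppose that some choice converges on every instance. By Theorem~\ref{teo:main} it satisfies \eqref{eq:cond}, so $q_0>0$ and $\Omega>0$. Put $t_*=\sqrt{q_0/\Omega}$. By \eqref{eq:Omega}, $(2+\lambda)t_*<2$. Hence \eqref{eq:q2} gives
\[
q(t_*)\le-|q_1|\,t_*\big(2-(2+\lambda)t_*\big)\le0.
\]
It follows that $b<t_*$, which means that $\gamma<\gamma_\lambda$.

\eqref{o4} At $\gamma=(4-2\lambda)/(4\beta+\zeta)$ we have $q_0=2b>0$ and $b\Omega\le(2-\lambda)(2+\lambda)/2<2$. So $\Omega b^2<q_0$, and this $\gamma$ lies in $]0,\gamma_\lambda[$. For $\lambda=1$ and $\gamma=\chi$ we have $q_0=1-c=b^2$. Then \eqref{eq:range} holds if and only if $\Omega=3-9c/4<1$, that is, $b<1/3$. Since $\zeta/\beta=2(1-b^2)/b$, this is equivalent to $\zeta/\beta>16/3$.
\end{proof}

\begin{rem}\label{rem:opt}
\begin{enumerate}
\item For $\zeta=0$ we have $\gamma_\lambda=\beta^{-1}\sqrt{(2-\lambda)/(2+\lambda)}$. In particular, for every maximally monotone $A$ such that $A+B$ has a zero, the iteration
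\[
x_{n+1}=J_{\gamma A}(x_n-3\gamma Bx_n+2\gamma Bx_{n-1})+\gamma(Bx_n-Bx_{n-1})
\]
converges weakly to such a zero when $\gamma<1/(\sqrt3\beta)$. FRB cannot pass this value even when $A=0$ \cite[Theorem~2]{Sh}.
\item Every $\gamma$ with $\gamma\beta<1$ and $\gamma\zeta<4$ satisfies \eqref{eq:range} for small $\lambda$. However, the step actually taken is $\lambda\gamma$; see Proposition~\ref{prop:rate}. For $\zeta=0$, the product $\lambda\gamma_\lambda$ is largest at $\lambda=\sqrt5-1$, where it equals $\sqrt{10\sqrt5-22}/\beta\approx0.6006/\beta$.
\item If $A=C=0$ and $V=\H$, the algorithm reads $x_{n+1}=x_n-\lambda\gamma Bx_n-\gamma(Bx_n-Bx_{n-1})$. Its stability threshold for a planar rotation is computed in \cite[Example~2.1]{OTL} and agrees with $\gamma_\lambda$. By Theorem~\ref{teo:opt}, neither a nonlinear $B$, nor a maximally monotone $A$, nor a subspace constraint lowers this threshold.
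\end{enumerate}
\end{rem}

\subsection{FHRB and FSDR with Partial Inverse}
Let $\rho=0$. Then $P_VCP_V$ is also $\zeta^{-1}$-cocoercive, and putting it in place of $C$ does not change the solutions of \eqref{eq:prob}. After this replacement, Algorithm~\ref{algo:gen} with $(\lambda,\sigma,\tau,\nu)=(1,1,0,0)$ is \cite[Algorithm~3.1]{R}. With $(\lambda,\sigma,\tau,\nu)=(1,0,1,0)$ it is \cite[Algorithm~3.4]{R}.\footnote{The last line of that algorithm is printed with $p_n-x_{n+1}$. We read it as $p_n-P_Vp_n$, which keeps $y_n$ in $V^\perp$ and is the iteration treated in the proof of \cite[Theorem~3.7]{R}.}

\begin{cor}\label{cor:old}
Let $\beta>0$ and $\zeta\ge0$, and consider only instances with $\rho=0$.
\begin{enumerate}
\item\label{c1} The method \cite[Algorithm~3.1]{R} converges weakly on all of them if and only if $\gamma<2/(4\beta+\zeta)$.
\item\label{c2} The method \cite[Algorithm~3.4]{R} converges weakly on all of them if
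\[
\gamma<\gamma_S:=\frac4{6\beta+\zeta+\sqrt{36\beta^2+4\beta\zeta+\zeta^2}},
\]
and it fails at $\rho=0$ if $\gamma\ge\frac{55}{54}\gamma_S$.
\end{enumerate}
\end{cor}
\begin{proof}
\eqref{c1} Here $q(t)=1-c-2t$, so sufficiency follows from Theorem~\ref{teo:main}. If $q(b)\le0$, take $t=b$ and $\xi=-\ii$. Then $G\ge0$, $p=\xi$, and $v=1$, so Proposition~\ref{prop:planar}\eqref{pl3} applies with $\rho=0$.

\eqref{c2} Let $h(t)=(1-3t)/(1-t)$, which is decreasing on $[0,1[$. The number $b_0=\gamma_S\beta$ lies in $]0,1/3]$ and satisfies $h(b_0)=\gamma_S\zeta/2$. If $\gamma<\gamma_S$, then $c<h(t)\le1$ on $[0,b]$. Hence, on this interval,
\[
q(t)=1-c-2(2-c)t+(3-c)t^2=(1-t)^2\big(h(t)-c\big)>0,
\]
and Theorem~\ref{teo:main} applies.

Now let $\gamma=s\gamma_S$ with $s\ge55/54$, and take $\xi=-\ii$. Then $v=1$, $p=t-\ii(1-t)$, and $\re(\bar pm)=-(1-t)(1-3t)$. If $b\ge1/3$, apply Proposition~\ref{prop:planar}\eqref{pl2} with $t=1/3$. Otherwise take $t=b$, $g=c(1-p/|p|)$, and $a=(m-g)/p$. Then $|g-c|=c$. Since $|p|^2-b^2=(1-b)^2$,
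\[
|p|^2\re a=c(|p|-b)-(1-b)(1-3b)=(|p|-b)\big(c-h(b)(|p|+b)\big).
\]
Put $u=b/(1-b)\in\,]0,1/2[$, so that $h(b)=1-2u$. From $|p|+b\le1+b^2/(2(1-b))\le1+u^2/2$ we get
\[
h(b)(|p|+b)\le h(b)+\tfrac12u^2(1-2u)\le h(b)+\tfrac1{54}.
\]
On the other hand, $c=s\,h(b/s)=s-2b/(1-b/s)\ge h(b)+s-1$. Hence $\re a\ge0$, and Proposition~\ref{prop:planar}\eqref{pl1} applies.
\end{proof}

\begin{rem}
\begin{enumerate}
\item Sufficiency in Corollary~\ref{cor:old}\eqref{c1} is \cite[Theorem~3.2]{R}. Necessity for $\zeta=0$ is due to Shehu \cite{Sh}.
\item Condition \eqref{eq:old} forces $\gamma<2/(6\beta+3\zeta)$, whereas $\gamma_S\ge2/(6\beta+\zeta)$. So Corollary~\ref{cor:old}\eqref{c2} strictly improves \cite[Proposition~3.5 and Theorem~3.7]{R} for every $\zeta>0$. As $\beta\to0$, $\gamma_S$ tends to the forward-backward bound $2/\zeta$, which is three times the limit allowed by \eqref{eq:old}.
\end{enumerate}
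\end{rem}

\section{Applications}\label{sec:app}
The product space reductions of \cite[Section~4]{R} lead to Problem~\ref{prob} with $\rho=0$, so they inherit the larger range. We record two of them. In this section $\lambda\in\,]0,2[$, and $(\sigma,\tau,\nu)$ is given by \eqref{eq:coef}.

\subsection{Primal-Dual Inclusions}
\begin{cor}
Let $A$, $C$, and $V$ be as in Problem~\ref{prob} with $\rho=0$. Let $M$ be maximally monotone on a real Hilbert space $\G$, and let $L\colon\H\to\G$ be a nonzero bounded linear operator. Suppose that $A+L^*ML+C+N_V$ has a zero. Apply Algorithm~\ref{algo:opt} in $\H\oplus\G$ to
\[
\mathbf A=A\times M^{-1},\quad\mathbf B(x,u)=(L^*u,-Lx),\quad\mathbf C(x,u)=(Cx,0),\quad\mathbf V=V\times\G,
\]
with $\beta=\|L\|$ and $0<\gamma<\gamma_\lambda$. Then the iterates $(x_n,u_n)$ converge weakly to a pair $(\bar x,\bar u)$ with $\bar u\in ML\bar x$ and $-L^*\bar u\in A\bar x+C\bar x+N_V\bar x$.
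\end{cor}
\begin{proof}
The operator $\mathbf A$ is maximally monotone, $\mathbf B$ is skew with norm $\|L\|$, and $\mathbf C$ is $\zeta^{-1}$-cocoercive. The pairs in the statement are exactly the zeros of $\mathbf A+\mathbf B+\mathbf C+N_{\mathbf V}$, and one exists by assumption. Apply Theorem~\ref{teo:opt}\eqref{o1}.
\end{proof}

\subsection{Sums of Maximally Monotone Operators}
\begin{cor}
Let $A_1,\dots,A_K$ be maximally monotone, let $B$ and $C$ be as in Problem~\ref{prob} with $\rho=0$, and suppose that $\sum_jA_j+B+C$ has a zero. Take positive weights $\omega_j$ with sum $1$, points $x_{-1},x_0\in\H$, and points $y_0^j\in\H$ with $\sum_j\omega_jy_0^j=0$. For $0<\gamma<\gamma_\lambda$, iterate
\[
(\forall n\in\N)\quad\left\lfloor\begin{aligned}
&d_n=\gamma(Bx_n-Bx_{n-1})\\
&u_n=x_n-\gamma Bx_n-\gamma C(x_n-\nu d_n)-\sigma d_n\\
&p_n^j=J_{\gamma A_j/\omega_j}(u_n+\gamma y_n^j)\quad(1\le j\le K)\\
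&\bar p_n=\textstyle\sum_j\omega_jp_n^j\\
&x_{n+1}=x_n+\lambda(\bar p_n-x_n)-\tau d_n\\
&y_{n+1}^j=y_n^j-\lambda(p_n^j-\bar p_n)/\gamma\quad(1\le j\le K).
\end{aligned}\right.
\]
Then $(x_n)_{n\in\N}$ converges weakly to a zero of $\sum_jA_j+B+C$.
\end{cor}
\begin{proof}
Give $\H^K$ the scalar product $\sum_j\omega_j\scal{x^j}{y^j}$, and let $\mathbf V$ be the diagonal. Then $P_{\mathbf V}$ replaces each component by the weighted mean. Let $\mathbf A=\prod_j\omega_j^{-1}A_j$, and let $\mathbf B$ and $\mathbf C$ act componentwise. These operators satisfy the hypotheses of Problem~\ref{prob} with the same constants. A point $(x,\dots,x)$ is a zero of $\mathbf A+\mathbf B+\mathbf C+N_{\mathbf V}$ if and only if $0\in\sum_jA_jx+Bx+Cx$. The recurrence is Algorithm~\ref{algo:opt} for these data, so Theorem~\ref{teo:opt}\eqref{o1} applies.
\end{proof}

\section{Comparison of Step-Sizes and Rates}\label{sec:comp}
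Table~\ref{tab} evaluates the bounds without relaxation. Its last row uses the constants of the random-matrix experiments in \cite[Section~5]{R}. The entries are computed from the formulas; we report no experiments.

\begin{table}[ht]
\caption{Upper bounds on $\gamma$. FBHF activates $B$ twice per iteration, and the other methods activate it once.}\label{tab}
\begin{tabular}{cccccc}
\toprule
$(\beta,\zeta)$&FSDR, \eqref{eq:old}&FSDR, $\gamma_S$&FHRB&Algorithm~\ref{algo:opt}, $\gamma_1$&FBHF, $\chi$\\
\midrule
$(1,0)$&0.333&0.333&0.500&0.577&1.000\\
$(1,1)$&0.219&0.298&0.400&0.552&0.781\\
$(1,4)$&0.110&0.219&0.250&0.404&0.414\\
$(1,10)$&0.055&0.137&0.143&0.194&0.193\\
$(2,5)$&0.073&0.127&0.154&0.245&0.277\\
\bottomrule
\end{tabular}
\end{table}

A larger parameter in a different recurrence need not mean faster convergence. The next result shows that here it does, in the worst case over ill-conditioned strongly monotone problems.

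\begin{prop}\label{prop:rate}
Fix $\beta$, $\zeta$, and parameters satisfying \eqref{eq:cond}, and put $\psi=1+\max\{\tau,0\}b^2$. There is a function $\varrho\colon\,]0,\beta]\to\,]0,1[$ with
\[
\varrho(\mu)=1-\frac{\lambda\gamma}\psi\,\mu+o(\mu)\qquad(\mu\to0)
\]
such that, whenever $V=\H$ and $B$ is $\mu$-strongly monotone, Algorithm~\ref{algo:gen} satisfies $\|x_n-\bar x\|=O(\varrho(\mu)^n)$, where $\bar x$ is the solution of \eqref{eq:prob}.
\end{prop}
\begin{proof}
Use the notation of the proof of Theorem~\ref{teo:main}, with $x=\bar x$. The constants $k$ and $\varepsilon$ do not depend on $\mu$. Put $\pi_n=\gamma\scal{\tilde x_n}{\tilde w_n}\ge\gamma\mu\|\tilde x_n\|^2$. By \eqref{eq:Phi} and Young's inequality with weight $\sqrt\mu$,
\begin{align*}
\Phi_{n+1}&\le\big(\psi+\sqrt\mu\,(1+b)^2\big)\|\tilde x_n\|^2+2\pi_n+(1+k+\mu^{-1/2})\|e_{n+1}\|^2\\
&\le K_\mu\Big(2\lambda\pi_n+\frac\varepsilon\lambda\|e_{n+1}\|^2\Big),
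\end{align*}
where
\[
K_\mu=\max\Big\{\frac{\psi+\sqrt\mu\,(1+b)^2+2\gamma\mu}{2\lambda\gamma\mu},\ \frac{\lambda(1+k+\mu^{-1/2})}\varepsilon\Big\}\sim\frac\psi{2\lambda\gamma\mu}\qquad(\mu\to0).
\]
Now \eqref{eq:descent} gives $(1+1/K_\mu)\Phi_{n+1}\le\Phi_n$. By \eqref{eq:low}, we may take $\varrho(\mu)=(1+1/K_\mu)^{-1/2}$.
\end{proof}

For comparison, apply FHRB to $A=C=0$ and $B=\mu\,\id$. One characteristic root is
\[
\tfrac12\Big(1-2\gamma\mu+\sqrt{1+4\gamma^2\mu^2}\Big)\ge1-\gamma\mu.
\]
So on its whole range $\gamma<2/(4\beta+\zeta)$, the worst-case factor of FHRB exceeds $1-2\mu/(4\beta+\zeta)$.

Algorithm~\ref{algo:opt} with $\lambda=1$ and $\gamma$ close to $\gamma_1$ does strictly better for small $\mu$, because $\gamma/\psi>2/(4\beta+\zeta)$. Indeed, this inequality is equivalent to $2b+c>\psi$. At $\gamma=\gamma_1$ we have $1-c=\Omega b^2$, so it becomes $(\Omega+\max\{\tau,0\})b<2$. This holds since $\Omega=3-9c/4$, $\tau=3c/2-1$, and $b=t_*<2/3$. For $\zeta=0$, Remark~\ref{rem:opt} shows that the coefficient of $\mu/\beta$ rises from $1/2$ to any number below $\sqrt{10\sqrt5-22}\approx0.6006$.

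\section{Conclusions}
The bound $2/(4\beta+\zeta)$ is exact for FHRB with partial inverse, but it is not a limit for methods of that cost. Redistributing the stored difference gives a method with a strictly larger and exactly known range. For $V=\H$, it also has a better worst-case linear rate on ill-conditioned strongly monotone problems.

On Problem~\ref{prob}, and in particular when $\zeta=0$, the description of the family \eqref{eq:algo} is complete. When $\zeta>0$, the counterexamples for general coefficients may have $\rho\ne0$. On the subclass $\rho=0$, we have proved that the ranges of Algorithm~\ref{algo:opt} and FHRB are exact, and we have located that of FSDR within the factor $55/54$. We have not excluded that other coefficients allow larger steps on this subclass.

\end{document}
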